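\documentclass{article}
\usepackage{latexsym,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}

\title{A Unimodularity Theorem for Revealed Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Lehmann proposed that demand types be used to classify choice functions and to find the classes
of agents for which a stable agreement must exist. We carry out this proposal.
A {\em step} of a choice function is the change in the chosen set when one contract leaves the menu.
Consider a many-to-many market with contracts in which workers have rankings and quotas, and
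firms have choice functions that are unaffected by rejected contracts.
If the steps of the firms, counted by worker, form a totally unimodular matrix, then a stable
agreement exists. No money, utility or substitutability is assumed.
When quotas are arbitrary, the condition is also necessary for every class of choice functions
that contains the one-worker firms and is {\em reversible}, meaning that each step, up to sign,
can be triggered by any worker it involves.
Classes obtained from valuations by adding arbitrary additive terms are reversible.
For them, stability without money is guaranteed by exactly the condition that guarantees
competitive equilibria with money.
The existence result extends a theorem of Huang. It covers all substitutable preferences that obey
the law of aggregate demand, but not all substitutable preferences.
It follows from an equilibrium theorem for rationed markets. Under the same condition on steps,
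that theorem gives agreements in bilateral networks that no forest of contracts can block and,
for price-sensitive agents with enough offers, market clearing at two adjacent prices per good.
\end{abstract}

\section{Introduction} \label{sec:intro}
Most existence theorems for stable matchings descend from Gale and Shapley~\cite{GS} and Kelso and
Crawford~\cite{KC}. They assume that contracts are substitutes and obtain a solution from a monotone
process. In terms of choice functions this theory was developed by Alkan and Gale~\cite{AG},
Fleiner~\cite{Fleiner}, Hatfield and Milgrom~\cite{HM} and Lehmann~\cite{Lehmann}.
Monotonicity also handles supply chains~\cite{Ostrovsky,HK} and markets in which all contracts are
complements~\cite{RY}. A recent weakening of substitutability is studied in~\cite{Pseudo}.

For economies with money and quasilinear utilities the existence question has a complete answer.
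The {\em demand type} of a valuation is the set of directions in which demand jumps as prices move.
By the Unimodularity Theorem of Danilov, Koshevoy and Murota~\cite{DKM} and Baldwin and
Klemperer~\cite{BK}, a competitive equilibrium exists for all concave valuations of a given type
and all relevant supplies iff the type is unimodular. For a type containing the unit vectors this
means total unimodularity. Substitutes form one such type, and many others involve complementarities.
The theorem has been extended to income effects~\cite{BJKT}, with money still divisible.

Lehmann~\cite[open problem 8]{Lehmann} suggested that demand types might similarly classify choice
functions. The closest result we know is due to Huang~\cite{Huang}. In a many-to-one market he
collects the differences between a firm's choices from {\em all} pairs of nested menus, and proves that
a stable matching exists if these vectors are totally unimodular. This brought unimodularity into
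matching with choice functions, but the condition is demanding. A firm that hires each of three
workers whenever she is available already violates it, since it produces $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$.

A second line of work starts from Scarf's lemma~\cite{AF}. It gives stable solutions for coalitions
that form a normal or unimodular hypergraph~\cite{BG,BCS}, and a sufficient condition on
many-to-one markets as a whole~\cite{HuangConcave}.

\section{About this paper} \label{sec:this}
\subsection{Goals and summary}
Our goal is a counterpart of the Unimodularity Theorem in which preferences are known only through
choices. Removing one contract from a menu takes the place of raising one price.
We call the resulting change a step, and we prove the following.
\begin{enumerate}
\item If workers have rankings and quotas and the firms' steps are totally unimodular, a stable agreement
exists. This contains Huang's theorem and the case of substitutes with the law of aggregate demand.
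It also covers markets with complementarities that belong to neither.
\item For a reversible class of choice functions that contains the one-worker firms, total
unimodularity is necessary for existence at all rankings and quotas.
This settles the question for every class that is induced by valuations, contains the additive ones
and is closed under additive changes.
\item If both parties to a contract have general choice functions, total unimodularity gives an
agreement that no forest of contracts blocks. In a two-sided market with one substitutable side,
this agreement is stable.
\end{enumerate}
Reversibility cannot be dropped from the second statement, and full stability can fail in the third
when neither side is substitutable. We give no polynomial-time algorithm.

Several ingredients come from elsewhere. Cutoffs and one-sided rationing appear
in~\cite{Dreze,AL}. Passing to a generic point in order to use a determinant is the method
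of~\cite{BK}. Piecewise linear extension is the usual route to discrete fixed point
theorems~\cite{IMT}, and principal minors are known to control integrality in linear complementarity
problems~\cite{CG}. The observation that makes these tools apply to arbitrary choice functions is that,
on a suitable triangulation of the space of cutoffs, every column of the Jacobian of excess supply is
a single step.

\subsection{Plan of this paper}
Section~\ref{sec:types} defines demand types. Section~\ref{sec:main} states the main theorem and two
corollaries. Section~\ref{sec:existence} proves existence and Section~\ref{sec:necessity} proves
necessity. Section~\ref{sec:money} adds prices, and Sections~\ref{sec:open} and~\ref{sec:conclusion}
give open problems and conclude. The appendices treat valuations and give examples that delimit the results.

\section{Demand types of choice functions} \label{sec:types}
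\subsection{Definition}
All sets of contracts, agents and templates are finite.
A {\em choice function} on $Y$ is a map $f:2^Y\rightarrow 2^Y$ that satisfies:
\begin{itemize}
\item {\bf (Contraction)} $f(A)\subseteq A$,
\item {\bf (Cumulativity)} if $f(A)\subseteq B\subseteq A$, then $f(B)=f(A)$.
\end{itemize}
Cumulativity is the irrelevance of rejected contracts of~\cite{AS}. Both properties hold whenever
$f(A)$ is the best subset of $A$ in a strict ranking of sets.
A choice function is {\em coherent}~\cite{Lehmann} if it also satisfies
\begin{itemize}
\item {\bf (Substitutes)} if $B\subseteq A$, then $B\cap f(A)\subseteq f(B)$.
\end{itemize}
It obeys the {\em law of aggregate demand} if $B\subseteq A$ implies $|f(B)|\leq|f(A)|$.
We assume these last two properties only where we say so.

Each $x\in Y$ has a {\em template} $x_T$ in a set $T$, which names the worker or good concerned.
It also has a sign $\epsilon_x$, equal to $1$ if the agent buys and to $-1$ if it sells.
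Write $e_t$ for the unit vectors of $\Z^T$. The net trade of $B\subseteq Y$ is
\[
\nu(B)=\sum_{x\in B}\epsilon_x e_{x_T}.
\]

\begin{definition}
For $x\in A\subseteq Y$, the vector
\[
\epsilon_x\bigl(\nu(f(A))-\nu(f(A-\{x\}))\bigr)
\]
is a {\em step of $f$ at $x$}. The {\em demand type} of a family of choice functions is the set of all
their steps. A set of vectors is {\em totally unimodular} if, in the matrix that has them as columns, every
square submatrix has determinant $0$, $1$ or $-1$.
\end{definition}
Adding zero or unit vectors, or negating rows or columns, preserves total unimodularity.

By a {\em choice function on $T$} we mean the case in which $Y=T$, each element is its own template and
all signs are $1$. A step at $t$ is then the difference $1_{f(A)}-1_{f(A-\{t\})}$ of two indicator vectors.
It is zero if $t\notin f(A)$, and otherwise its coordinate $t$ equals $1$.
The {\em one-worker} functions are $A\mapsto A\cap\{t\}$, for $t\in T$.

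\begin{definition}
A class $\cF$ of choice functions on $T$ is {\em reversible} if, whenever $d$ is a step of a member of $\cF$
and $d_t\neq0$, the vector $d_t\,d$ is a step at $t$ of some member of $\cF$.
\end{definition}
For instance, if some firm replaces a lost worker $s$ by $t$, then some firm in the class, possibly another
one, replaces a lost $t$ by $s$.

\subsection{Examples}
Let $f$ be a choice function on $T$. Removing elements one at a time shows that $f$ is coherent iff no step
at $t$ has a positive coordinate other than $t$. Likewise, $f$ treats all workers as complements, i.e., it is
monotone, iff no step has a negative coordinate.

It follows that $f$ is coherent and obeys the law of aggregate demand iff all its nonzero steps have
the form $e_t$ or $e_t-e_s$. These vectors are totally unimodular~\cite{Schrijver}. The steps keep this form
when a firm with these two properties has several contracts with each worker.

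A {\em single-minded} firm chooses a fixed set $D$ if all of it is available, and nothing otherwise.
Its only nonzero step is $1_D$, which occurs at every $t\in D$. Any class of such firms is therefore reversible.

A {\em valuation} is a function $v:2^T\rightarrow\R$. For $w\in\R^T$ write $w(B)=\sum_{t\in B}w_t$.
If $v+w$ takes distinct values on distinct sets, let $f_{v,w}(A)$ be its maximizer among the subsets of $A$.
For a set $\cV$ of valuations, let $\cF(\cV)$ consist of all such $f_{v,w}$ with $v\in\cV$.
An {\em edge} of $v$ is a vector $1_B-1_{B'}$, with $B\neq B'$, such that $B$ and $B'$ are exactly the
maximizers of $v-p$ for some $p\in\R^T$. The edges make up the demand type of $v$ in the sense of~\cite{BK}.
Appendix~\ref{app:valuations} proves that the two notions of type agree.

\begin{lemma} \label{le:valuations}
The class $\cF(\cV)$ is reversible, and its nonzero steps are exactly the edges of the members of $\cV$.
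\end{lemma}

\section{Stable agreements and the main theorem} \label{sec:main}
\subsection{Stable agreements}
Each contract in a set $X$ names two distinct agents. For $A\subseteq X$, let $A_a$ be the set of
contracts of $A$ that name agent $a$. Agent $a$ has a choice function $f_a$ on $X_a$.

\begin{definition}
A set $A\subseteq X$ is an {\em agreement} if $f_a(A_a)=A_a$ for every $a$.
A nonempty $Z\subseteq X-A$ {\em blocks} $A$ if $Z_a\subseteq f_a(A_a\cup Z_a)$ for every $a$.
An agreement is {\em stable} if no set blocks it.
\end{definition}
In a two-sided market this is the definition of~\cite{Lehmann}, applied to the collective choice functions
of the two sides.

In a {\em labour market} every contract $x$ names a firm and a worker. The worker is its template $x_T$,
and all signs are $1$. There may be several contracts between the same firm and worker.
Firms have arbitrary choice functions. Worker $t$ has a quota $q_t\geq1$ and a strict ranking of the
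contracts acceptable to her. She chooses the best $q_t$ acceptable contracts on offer, or all of them
if there are fewer.

A labour market is {\em over $\cF$} if each firm has exactly one contract with each worker and its choice
function, read as a choice function on $T$, belongs to $\cF$. The number of firms, the acceptable
contracts, the rankings and the quotas are unrestricted.

\subsection{The theorem}
\begin{theorem} \label{the:main}
\begin{enumerate}
\item A labour market in which the demand type of the firms is totally unimodular has a stable agreement.
\item Let $\cF$ be a reversible class of choice functions on $T$ that contains the one-worker functions.
Every labour market over $\cF$ has a stable agreement iff the demand type of $\cF$ is totally unimodular.
\end{enumerate}
\end{theorem}
Every step is one of the differences considered by Huang, so the first part contains his theorem.
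The second part and Lemma~\ref{le:valuations} give the following.

\begin{corollary} \label{co:valuations}
Let $\cV$ be a set of valuations on $T$ that contains the zero valuation.
Every labour market over $\cF(\cV)$ has a stable agreement iff the edges of the members of $\cV$ form a
totally unimodular set.
\end{corollary}
This is the condition of~\cite{DKM,BK}, although these markets have no salaries and the workers' rankings
bear no relation to the firms' values.

As an application, consider pairwise interactions between workers, which were studied with money in~\cite{COP}.
Let $G$ be a simple graph on $T$ with a sign on each of its edges. Let $\cV_G$ consist of the valuations
\[
v(B)=\sum_{st\in G,\ s,t\in B}c_{st},
\]
where each $c_{st}$ is zero or has the sign of $st$. Firms thus agree on which pairs are complements and
which are substitutes, but not on any magnitude.

\begin{corollary} \label{co:graphs}
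Every labour market over $\cF(\cV_G)$ has a stable agreement iff every component of $G$ is a path.
\end{corollary}
The proof is in Appendix~\ref{app:graphs}.

\section{Existence} \label{sec:existence}
\subsection{Rationed markets}
A {\em rationed market} consists of agents with disjoint sets of {\em offers}.
Each offer has a template and a sign, and each agent has a choice function on its own offers.
The $N_t$ offers with template $t$ are arranged in a list, the {\em book} of $t$.

A {\em cut} is a point $\theta$ of the grid $Q=\prod_t\{0,\ldots,N_t\}$.
A selling offer with template $t$ is {\em available} at $\theta$ if it is among the first $\theta_t$ entries
of the book. A buying offer is available if it is not among them.
Raising $\theta_t$ thus restricts buyers and frees sellers.
Let $O_a(\theta)$ be the set of available offers of agent $a$. The excess demand is
\[
E(\theta)=\sum_a\nu\bigl(f_a(O_a(\theta))\bigr),
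\]
and $\theta$ is an {\em equilibrium} if $E(\theta)=0$.

Let $\Delta_t$ consist of $e_t$ and of all steps of all agents at offers with template $t$.
We use the following condition:
\begin{quote}
{\bf (Det)} every $T\times T$ matrix whose column $t$ belongs to $\Delta_t$, for each $t$, has determinant
at most $1$.
\end{quote}
A totally unimodular demand type satisfies (Det).

\begin{theorem} \label{the:rationed}
A rationed market that satisfies (Det) has an equilibrium, whatever the order of the books.
\end{theorem}

\subsection{A zero on the grid}
\begin{lemma} \label{le:zero}
Let sets $\Delta_t\subseteq\Z^T$, with $e_t\in\Delta_t$, satisfy (Det). Let $E:Q\rightarrow\Z^T$ be such that
\begin{enumerate}
\item $E_t(\theta)\geq0$ if $\theta_t=0$, and $E_t(\theta)\leq0$ if $\theta_t=N_t$,
\item $E(\theta)-E(\theta+e_t)\in\Delta_t$ whenever both points lie in $Q$.
\end{enumerate}
Then $E$ has a zero in $Q$.
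\end{lemma}
\begin{proof}
We first make the boundary inequalities strict. Let $Q^+=\prod_t\{-1,\ldots,N_t+1\}$, let $\pi(\theta)$ be the
point of $Q$ nearest to $\theta\in Q^+$, and put
\[
H(\theta)=\theta-\pi(\theta)-E(\pi(\theta)).
\]
Then
\begin{equation} \label{eq:boundary}
H_t(\theta)\leq-1\ \mbox{ if }\theta_t=-1,\qquad H_t(\theta)\geq1\ \mbox{ if }\theta_t=N_t+1.
\end{equation}
A zero of $H$ in $Q^+$ therefore lies in $Q$ and is a zero of $E$.
Each difference $H(\theta+e_t)-H(\theta)$ is either $e_t$ or one of the differences in the second assumption,
so it belongs to $\Delta_t$.

Let $n=|T|$. Kuhn's triangulation divides the convex hull of $Q^+$ into simplices with vertices
$\theta^0,\ldots,\theta^n$, where $\theta^i=\theta^{i-1}+e_{t_i}$ and $t_1,\ldots,t_n$ is an ordering of $T$.
Extend $H$ affinely to each simplex. The extension is continuous and still satisfies~(\ref{eq:boundary}).
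On a simplex $\sigma$ it has the form
\[
H(z)=H(\theta^0)+M_\sigma(z-\theta^0),
\]
where column $t_i$ of $M_\sigma$ is $H(\theta^i)-H(\theta^{i-1})\in\Delta_{t_i}$.
So $M_\sigma$ is an integer matrix and $\det M_\sigma\leq1$.

Let $c$ be the centre of the box. The map $z\mapsto z-c$ also satisfies~(\ref{eq:boundary}), and so does
every convex combination of this map and $H$. By homotopy invariance, the Brouwer degree of $H$ is $1$ at
every $y$ with $\|y\|_\infty<1$.

The images of the faces of dimension less than $n$, and of the simplices with singular $M_\sigma$, lie in
finitely many hyperplanes. If $y$ avoids these hyperplanes, the degree is the sum of the signs of
$\det M_\sigma$ over the simplices with $y\in H(\sigma)$. One of these simplices then has a positive
determinant, which must equal $1$.

Let such points $y$ tend to $0$. There are finitely many simplices and their images are closed.
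Hence there are a simplex $\sigma$ with $\det M_\sigma=1$ and a point $z\in\sigma$ with $H(z)=0$. Now
\[
z=\theta^0-M_\sigma^{-1}H(\theta^0),
\]
and $M_\sigma^{-1}$ is an integer matrix. So $z\in Q^+$, as required.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{the:rationed}:}
If $\theta_t=0$, no selling offer for $t$ is available, so $E_t(\theta)\geq0$.
If $\theta_t=N_t$, no buying offer for $t$ is available, so $E_t(\theta)\leq0$.
Passing from $\theta$ to $\theta+e_t$ changes the availability of one offer $x$.
It removes $x$ if $\epsilon_x=1$ and adds it if $\epsilon_x=-1$.
In both cases $E(\theta)-E(\theta+e_t)$ is a step at $x$ of the agent who owns $x$.
Apply Lemma~\ref{le:zero}.\hfill$\Box$

\subsection{Labour markets}
\noindent{\bf Proof of Theorem~\ref{the:main}, part 1:}
Delete the contracts that are unacceptable to their workers. They belong to no blocking set, and deleting
them creates no new steps. Treat each remaining contract as a buying offer of its firm.
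For each worker $t$, introduce an auxiliary agent who has $q_t$ selling offers with template $t$ and who
chooses every available offer. Its only step is $e_t$.
The book of $t$ lists these $q_t$ offers first, followed by the contracts of $t$ from worst to best.

Theorem~\ref{the:rationed} gives an equilibrium $\theta$. Let $A$ be the set of contracts the firms choose
at $\theta$. Since $E_t(\theta)=0$, worker $t$ has exactly $\min(\theta_t,q_t)$ contracts in $A$, and she keeps
them all. Each firm keeps its contracts by Cumulativity. So $A$ is an agreement.

Suppose that $Z$ blocks $A$. If a contract $x\in Z$ with worker $t$ were unavailable, then $\theta_t>q_t$.
The worker would hold $q_t$ available contracts, all better than $x$, and she would reject $x$.
So every contract of $Z$ is available. For a firm $a$ with $Z_a\neq\emptyset$ we have
\[
f_a(O_a(\theta))=A_a\subseteq A_a\cup Z_a\subseteq O_a(\theta).
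\]
Cumulativity gives $f_a(A_a\cup Z_a)=A_a$, a contradiction.\hfill$\Box$

\subsection{General choice functions on both sides}
In a {\em bilateral network} each contract has a buyer and a seller and is its own template.
Its sign is $1$ for the buyer and $-1$ for the seller. An agent may buy under some contracts and sell under others.
A set of contracts is a {\em forest} if it forms an acyclic multigraph on the agents.

\begin{theorem} \label{the:bilateral}
A bilateral network that satisfies (Det), in particular one with a totally unimodular demand type, has an
agreement that no forest blocks. If moreover no agent both buys and sells, and either all buyers or all sellers
are coherent, this agreement is stable.
\end{theorem}
\begin{proof}
Let the book of each contract list the seller's offer and then the buyer's. At every cut, at least one of the
two is available. At an equilibrium, a contract is chosen by its buyer iff it is chosen by its seller.
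By Cumulativity the chosen contracts form an agreement $A$.

Let $Z$ block $A$. By Cumulativity again, every agent named in $Z$ has a contract of $Z$ that is unavailable to it.
A contract is unavailable to at most one agent. So $Z$ has at least as many contracts as it has agents, and
it is not a forest.

For the second claim, suppose that the sellers are coherent; the other case is symmetric.
If $x\in Z$ has seller $a$, then $x\in f_a(A_a\cup\{x\})$ by Substitutes. Hence $x$ is unavailable to $a$, and
so it is available to its buyer. No buyer then has an unavailable contract in $Z$, a contradiction.
\end{proof}
With two agents this is the agreement problem of~\cite{Lehmann}. Under (Det) there is an agreement that no single
contract blocks, and there is a stable agreement as soon as one of the two parties is coherent.

\section{Necessity} \label{sec:necessity}
We build a market that cannot clear exactly, because the firms' demand stays in one coset of a proper sublattice.
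An imbalance for a worker pushes her cutoff to an extreme. We arrange that extreme cutoffs produce an imbalance
of the wrong sign. The construction itself does not require reversibility.

\begin{lemma} \label{le:obstruction}
Let $\cF$ be a class of choice functions on $T$ that contains the one-worker functions, and let
$\emptyset\neq S\subseteq T$. For each $t\in S$, let $L_t$ be a nonempty finite list of steps at $t$ of members of
$\cF$. Let $P$ be the $S\times S$ matrix whose column $t$ is $\sum_{d\in L_t}d|_S$. Assume that
\begin{enumerate}
\item the restrictions $d|_S$ of all the listed steps generate a proper subgroup $\Lambda$ of $\Z^S$,
\item for every nonzero $p\in\R^S$ there is a $t\in S$ with $p_t(Pp)_t>0$.
\end{enumerate}
Then some labour market over $\cF$ has no stable agreement.
\end{lemma}
\begin{proof}
By compactness there is $c>0$ such that $\max_t p_t(Pp)_t\geq c\|p\|_\infty^2$ for all $p$.
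Let $m=\sum_t|L_t|$. Fix an integer $R>(m+1)/c$ and a unit vector $u\in\Z^S-\Lambda$.

{\em The market.}
For each $t\in S$ and each entry $d$ of $L_t$, choose $g\in\cF$ and a menu $B$ containing $t$ such that
$d=1_{g(B)}-1_{g(B-\{t\})}$. Create $2R$ firms with choice function $g$, one at each {\em level}
$-R+1,\ldots,R$. Call them {\em switches of $t$}, with menu $B$.
Let $K$ be one more than the total number of switches. For each $t\in S$, add $K$ one-worker firms that want $t$.
Call them the {\em buffers of $t$}.

Each worker $t\in T$ finds exactly the following firms acceptable, in this order, with ties broken arbitrarily:
\begin{itemize}
\item[(a)] the switches of other workers whose menus contain $t$,
\item[(b)] if $t\in S$, her buffers,
\item[(c)] if $t\in S$, her own switches, by decreasing level.
\end{itemize}
Say that a switch of $t$ is {\em on} if it is offered $B$ and {\em off} if it is offered $B-\{t\}$.
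Let $b\in\Z^S$ be the total demand of the switches for the workers of $S$ when the switches of positive level
are on and all others are off. Set $q_t=K+b_t+u_t$ for $t\in S$, and $q_t=K$ for $t\notin S$.

{\em The firms' choices.}
Suppose that $A$ is a stable agreement. Call a contract {\em open} if it is acceptable to its worker and either she
is below her quota or she ranks it at least as high as her worst contract in $A$.
Let $O_a$ be the set of open contracts of firm $a$. Then $A_a\subseteq O_a$, and we claim that $A_a=f_a(O_a)$.

Put $Z=f_a(O_a)-A_a$. Cumulativity gives $f_a(A_a\cup Z)=f_a(O_a)$.
If $Z=\emptyset$, this is the claim. Otherwise the firm chooses all of $Z$.
Each worker is named in at most one contract of $Z$, and she chooses it because it is open.
So $Z$ would block $A$, and the claim follows.

Group (a) has fewer than $K\leq q_t$ firms, so all its contracts are open. Every switch is therefore on or off.
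For $t\in S$, let $p_t$ be the highest level at which some switch of $t$ is off, and let $p_t=-R$ if none is off.
All switches of $t$ above level $p_t$ are on, and all those below it are off.
So, for each entry of $L_t$, either $R-p_t$ or $R-p_t+1$ of its switches are on.
In the definition of $b$, exactly $R$ were on.

Write the total demand of the switches for the workers of $S$ as $b+u+z$.
Turning a switch on adds its step to this demand. Hence
\begin{equation} \label{eq:z}
u+z\in\Lambda,\qquad z=-Pp+r\quad\mbox{with }\|r\|_\infty\leq m+1.
\end{equation}
Since $u\notin\Lambda$, we have $z\neq0$.

{\em The contradiction.}
If $k_t\leq K$ buffers of $t\in S$ have an open contract with her, she holds $k_t+b_t+u_t+z_t$ contracts.
If $z_t<0$, she is below her quota. All her switches are then on, and $p_t=-R$.
If $z_t>0$, her quota forces $k_t<K$. All her switches are then off, and $p_t=R$.
Thus $p_tz_t\geq0$ for every $t\in S$, and $\|p\|_\infty=R$ because $z\neq0$.
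By~(\ref{eq:z}),
\[
cR^2\leq\max_t p_t(Pp)_t=\max_t\,(p_tr_t-p_tz_t)\leq R(m+1).
\]
This contradicts the choice of $R$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{the:main}, part 2:}
Sufficiency is part 1. Suppose that the demand type of $\cF$ is not totally unimodular.
Then there are a set $S\subseteq T$ and steps $d^1,\ldots,d^{|S|}$ whose restrictions to $S$ are the columns of a
matrix $M$ with $|\det M|\geq2$.

For $t\in S$, let $L_t$ list the vectors $d^j_t\,d^j$ with $d^j_t\neq0$.
The list is nonempty because $M$ is nonsingular, and its entries are steps at $t$ by reversibility.
The restrictions of all listed steps generate $M\Z^{|S|}$, a subgroup of index $|\det M|\geq2$.
Column $t$ of $P$ is $\sum_j d^j_t\,d^j|_S$, so $P=MM^{\top}$. For $p\neq0$,
\[
\sum_t p_t(Pp)_t=\|M^{\top}p\|_2^2>0.
\]
Lemma~\ref{le:obstruction} now gives a market without a stable agreement.\hfill$\Box$

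\section{Markets with money} \label{sec:money}
Theorem~\ref{the:rationed} gives an anonymous version of the law of two prices of~\cite{Lehmann}, together with
an existence statement that does not need substitutes.
Let every offer carry a price from a finite ordered set. We make two assumptions on each agent.
\begin{itemize}
\item It is {\em price-sensitive}: if it chooses an offer from a menu, it also chooses every offer of that menu
with the same template and sign and a better price. Better means lower for buying and higher for selling.
\item It has {\em enough offers}: if it ever chooses $k$ offers with a given template and sign, then it has at
least $k$ such offers at every price.
\end{itemize}

\begin{theorem} \label{the:prices}
If the agents are price-sensitive, have enough offers and satisfy (Det), then for suitable books there is an
equilibrium in which the chosen offers of each template carry at most two prices.
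These prices are adjacent, and no buyer of a template pays less than a seller of it receives.
\end{theorem}
\begin{proof}
Sort each book by increasing price, placing selling offers before buying offers of the same price.
Take an equilibrium and fix a template. There is a price $p$ such that all cheaper offers precede the cut and all
dearer ones follow it. Either all buying offers at $p$ are available or all selling offers at $p$ are.

Consider the first case. No buying offer below $p$ is available. An agent that chose $k$ buying offers, one of
them above $p$, would also choose its $k$ or more offers at $p$, which is impossible. So all purchases are made at $p$.
No selling offer above $p$ is available, and all selling offers below $p$ are.
By the same argument, all sales are made at $p$ or at the price just below it.

In the second case, symmetrically, all sales are made at $p$ and all purchases at $p$ or at the price just above it.
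\end{proof}
Goods clear exactly, while payments may leave a surplus of one price increment per unit.
Quasilinearity is not assumed. For quasilinear agents who trade at most one unit of each template,
Lemma~\ref{le:terms} identifies the steps.

\section{Open problems and future work} \label{sec:open}
\begin{enumerate}
\item Which classes that are not reversible guarantee a stable agreement?
Condition (Det) is sufficient, by the proof of part 1 of Theorem~\ref{the:main}, and
Lemma~\ref{le:obstruction} gives an obstruction. An exact criterion would also have to cover all coherent functions.
\item What is the exact condition when every quota equals one? Our counterexamples use large quotas.
For single-minded firms with unit quotas, normality of the hypergraph already suffices~\cite{BG}.
\item Under total unimodularity, can a stable agreement be found with polynomially many evaluations of the
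choice functions?
\item Which totally unimodular types preserve the lattice structure of the stable agreements?
Example~\ref{ex:optimal} shows that some do not even have a worker-optimal one.
\end{enumerate}

\section{Conclusion} \label{sec:conclusion}
The responses of a choice function to the loss of a single contract form a demand type, which agrees with the
usual one when choices come from valuations. When workers have rankings and quotas, total unimodularity of the
firms' type guarantees a stable agreement. For reversible classes that contain the one-worker firms, and
arbitrary quotas, the converse holds as well. The criterion known for competitive equilibria thus also governs
markets that have no money.

\appendix
\section{Valuations and their steps} \label{app:valuations}
We first allow contracts to carry terms, such as prices. Consider an agent whose offers of each template all have
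the same sign, and who takes at most one offer per template. Write $B_T$ for the set of templates of such a set $B$.
The agent maximizes
\[
U(B)=v(B_T)+\sum_{x\in B}w_x,
\]
and we assume that $U$ takes distinct values on distinct sets.

\begin{lemma} \label{le:terms}
Every nonzero step of this agent is an edge of $v$, with the coordinates of the templates it sells negated.
\end{lemma}
\begin{proof}
Let $x\in B=f(A)$, $B'=f(A-\{x\})$ and $t=x_T$.
Suppose that $B'$ contains an offer $y$ with template $t$. Exchanging $x$ and $y$ between $B$ and $B'$ yields a subset
of $A-\{x\}$ and a subset of $A$, with the same total utility. By uniqueness of the maximizers,
$B'=(B-\{x\})\cup\{y\}$, and the step is zero.

Suppose now that $t\notin B'_T$. Let $p_s=-\max\{w_y\mid y\in A,\ y_T=s\}$ for the templates $s$ that occur in $A$, and
let $p_s$ be very large for the others. Then $B_T$ is the unique maximizer of $v-p$, and $B'_T$ is the unique maximizer
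among the sets that omit $t$. Raise $p_t$ until these two sets have equal value. They are then the only maximizers, so
$\pm(1_{B_T}-1_{B'_T})$ are edges.
\end{proof}

\noindent{\bf Proof of Lemma~\ref{le:valuations}:}
By Lemma~\ref{le:terms}, every nonzero step of $f_{v,w}$ is an edge of $v$.
Conversely, let $d=1_B-1_{B'}$ be an edge of $v$, witnessed by $p$, and let $d_t=1$.
Choose $w$ close to $-p$ so that $v+w$ has no ties, ranks $B$ first and ranks $B'$ second.
Then $f_{v,w}(T)=B$ and $f_{v,w}(T-\{t\})=B'$, so $d$ is a step at $t$.
If $d_t=-1$, apply this to the edge $-d$. Both claims follow.\hfill$\Box$

\section{Pairwise interactions} \label{app:graphs}
\noindent{\bf Proof of Corollary~\ref{co:graphs}:}
Suppose that every component of $G$ is a path. Number the workers so that only consecutive ones are adjacent, and
choose $\sigma_t=\pm1$ so that $\sigma_s\sigma_t$ is the sign of each adjacent pair $st$.
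Identify sets with their indicator vectors. Let $U=v+w$ have no ties, with $v\in\cV_G$.

Let $d=B-B'$ be a nonzero step at $x$, where $B=f_{v,w}(A)$ and $B'=f_{v,w}(A-\{x\})$.
Let $I$ be the maximal interval containing $x$ on which $\sigma_td_t=\sigma_x$. Write $d=d'+d''$, where $d'$ agrees with
$d$ on $I$ and vanishes elsewhere. By maximality of $I$, we have $c_{st}d'_sd''_t\leq0$ for all adjacent $s$ and $t$.
Expanding the quadratic function $U$ gives
\[
U(B'+d')+U(B'+d'')\geq U(B)+U(B').
\]
Here $B'+d'$ is a subset of $A$ and $B'+d''$ is a subset of $A-\{x\}$. Uniqueness of the maximizers forces $d''=0$.
So every nonzero step is $\pm\sum_{t\in I}\sigma_te_t$ for an interval $I$.
Interval matrices are totally unimodular~\cite{Schrijver}, and Theorem~\ref{the:main} applies.

For the converse, let $J$ be a path in $G$, and choose signs $\sigma_t$ along $J$ as above.
Put $y_t=1_B(t)$ if $\sigma_t=1$ and $y_t=1-1_B(t)$ if $\sigma_t=-1$. The function
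\[
-\sum_{st\in J}(y_s-y_t)^2-|\{t\in B\mid t\mbox{ is not on }J\}|
\]
differs from a member of $\cV_G$ by an affine function, and it has exactly two maximizers.
Their difference $\sum_{t\in J}\sigma_te_t$ is therefore an edge of that member.

If some component of $G$ is not a path, then $G$ has a vertex of degree at least three or a cycle.
There are three cases.
\begin{itemize}
\item A vertex has three neighbours. Take the three paths that join two of them through this vertex.
\item A cycle has an even number of negative signs. Take three of its vertices and the three arcs between them.
\item A cycle has an odd number of negative signs. Take two of its vertices and the two arcs between them.
\end{itemize}
Restrict the vectors of these paths to their endpoints, of which there are three in the first two cases and two in
the last. Up to signs of rows and columns, we obtain $(1,1,0)$, $(1,0,1)$, $(0,1,1)$ in the first two cases and
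$(1,1)$, $(1,-1)$ in the last. The determinant is $\pm2$, and Corollary~\ref{co:valuations} applies.\hfill$\Box$

\section{Limits of the results} \label{app:limits}
\begin{example}
{\rm Reversibility is needed in Theorem~\ref{the:main}. On $T=\{1,2,3\}$, let $g(A)=\{1\}$ if $1\in A$, and $g(A)=A$
otherwise. This function is coherent and has the step $(1,-1,-1)$.
A firm that wants one of workers $2$ and $3$, and prefers $2$, has the step $(0,1,-1)$.
The minor on rows $2$ and $3$ equals $2$. So the class of coherent functions does not have a totally unimodular
type. Yet every labour market over it has a stable agreement, by the existence theorem for two coherent
sides~\cite{Lehmann}.}
\end{example}

\begin{example}
{\rm Full stability can fail in Theorem~\ref{the:bilateral} when neither side is coherent.
The example is adapted from~\cite{HK}. Let $X=\{x,y,z\}$.
The seller takes $z$ whenever it is offered, and takes $x$ and $y$ exactly when both are offered.
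The buyer takes the first available set among $\{x,z\}$, $\{x,y\}$ and $\emptyset$.
The nonzero steps are $e_x+e_y$, $e_x+e_z$, $e_z-e_y$ and $e_z$. Negating row $x$ shows that they are totally unimodular.
The only agreements are $\emptyset$, which is blocked by $\{x,y\}$, and $\{x,y\}$, which is blocked by $\{z\}$.}
\end{example}

\begin{example} \label{ex:optimal}
{\rm Let two single-minded firms both want the same two workers, whose quotas are one and whose rankings are opposite.
The only nonzero step is $(1,1)$. There are exactly two stable agreements, in each of which one firm hires both workers.
The two workers prefer different ones.}
\end{example}

\end{document}
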